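\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\NP}{\mbox{\rm NP}}
\newcommand{\CSOP}{\mbox{\rm CSOP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\tuple}[1]{\langle#1\rangle}

\begin{document}

\title{Tractable Optimization over Acyclic CSPs\\ with Non-Commutative Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Optimal solutions of acyclic constraint satisfaction problems can be computed
efficiently when costs are combined by a commutative and monotone operation.
This paper studies costs that do not commute, and that are multiplied in an
order of the variables unrelated to the join tree. A class of finite monoids,
called benign, is defined by four checkable conditions. For each fixed benign
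monoid, and with the ranking of its elements given in the input, optimization
is feasible in polynomial time on instances of bounded hypertree width. For
every other finite monoid, a polynomial algorithm, even on paths, would decide
3SAT with $m$ clauses in time $2^{O(m^{2/3})}$. Under the Satisfiability
Hypothesis of Stearns and Hunt, this classifies all finite monoids. Moreover,
every finite monoid with a monotone total order is benign, whereas every
non-commutative monoid with a strictly monotone total order gives an
$\NP$-hard problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Constraint Satisfaction Problem (CSP) asks for values of some variables such
that certain groups of variables receive combinations listed in given tables.
In its optimization version, each choice of a value has a cost, and a cheapest
solution is sought. Gottlob, Greco, and Scarcello~\cite{GGS09} showed that this
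problem is tractable on acyclic instances and on instances of bounded hypertree
width. They close their paper by noting that the costs need not be numbers: any
totally ordered monoid will do, as long as its operation is monotone and
commutative.

Commutativity lets dynamic programming combine costs in the order that suits
the join tree. Some objectives, however, come with an order of their own.

\begin{example}\label{ex:cross}
The running example of~\cite{GGS09} is a crossword puzzle to be filled with as
few vowels as possible. Read the filled grid row by row. We may want to break
ties by the alphabetical order of the resulting string of vowels; costs are
then strings, combined by concatenation. We may instead want the text to be
accepted by a fixed finite automaton; costs are then transformations of its
states, combined by composition. Neither operation is commutative, and the
reading order need not follow any good decomposition of the
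puzzle.\hfill$\lhd$
\end{example}

This suggests asking \emph{how much commutativity structural tractability
really needs}. We fix a monoid $M$, define the cost of a solution as the
product of the costs of its values in a prescribed order of the variables, and
consider three settings:

\begin{description}
\item[(1)] $M$ is finite, and an arbitrary ranking of its elements is given in
the input.
\item[(2)] $M$ is finite and has a monotone total order.
\item[(3)] $M$ has a strictly monotone total order, as numbers and strings do.
\end{description}

\noindent The results are as follows.

\begin{itemize}
\item[$\blacktriangleright$] In setting \textbf{(1)}, we give a deterministic
polynomial-time algorithm for instances of bounded hypertree width whenever $M$
is \emph{benign} (Definition~\ref{def:benign}). The algorithm also minimizes
additive rational weights. For example, a group is benign precisely if its
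derived subgroup is nilpotent and the last term of its lower central series has
prime power order.

\item[$\blacktriangleright$] If $M$ is finite and not benign, we show that a
polynomial algorithm for setting \textbf{(1)}, even on binary instances whose
primal graph is a path, would decide 3SAT with $m$ clauses in time
$2^{O(m^{2/3})}$. Under the Satisfiability Hypothesis~\cite{SH90}, the benign
monoids are therefore exactly the tractable finite ones.

\item[$\blacktriangleright$] In setting \textbf{(2)}, commutativity can be
dropped altogether, because all such monoids are benign. In setting
\textbf{(3)}, any two non-commuting costs make the problem $\NP$-hard on paths.
\end{itemize}

The closest earlier work concerns satisfiability of Boolean \emph{programs}
over a finite monoid. This is the special case of setting \textbf{(1)} with a
Boolean domain, equality constraints only, and no weights. Barrington et
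al.~\cite{BMMTT00} classified the monoids without nontrivial subgroups (see
also~\cite{Tes03}). Nilpotent groups are tractable~\cite{GR02}, and single
equations can be solved efficiently over semidirect products of a $p$-group and
an abelian group~\cite{FH20}. Idziak et al.~\cite{IKKW22} classified programs
over groups, for randomized algorithms, assuming the randomized Exponential
Time Hypothesis for hardness and the Constant Degree Hypothesis for
tractability. Our classification covers all finite monoids and arbitrary
constraint relations, and its algorithmic side is unconditional. Its boundary
differs from theirs already for groups (Example~\ref{ex:groups}). Borrowed
techniques are credited where they are used.

\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} defines the problem, and Section~\ref{sec:benign}
introduces benign monoids. The two sides of setting \textbf{(1)} are treated in
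Sections~\ref{sec:easy} and~\ref{sec:hard}, and settings \textbf{(2)} and
\textbf{(3)} in Section~\ref{sec:ordered}. Section~\ref{sec:conclusion}
discusses what remains open.

\section{CSPs, Acyclic Instances, and Ordered Products}\label{sec:prelim}

A CSP instance $\I=\tuple{\Var,U,\C}$ has variables $\Var=\{X_1,\dots,X_n\}$, a
finite domain $U$, and constraints $(S_v,r_v)$, where $r_v$ explicitly lists
the allowed assignments to the scope $S_v\subseteq\Var$. Every variable occurs
in some scope. A solution is a map $\theta:\Var\to U$ whose restriction to each
$S_v$ is in $r_v$. The largest size of a relation is denoted by $r_{max}$.

The instance is \emph{acyclic} if its constraints can be arranged in a
\emph{join tree}, that is, a tree in which the scopes containing any given
variable form a subtree. We need one fact on generalized hypertree width
($ghw$): for fixed $k$, an instance with $ghw\le k$ can be turned in polynomial
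time into an acyclic one with the same variables and solutions, together with a
join tree~\cite{GLS02,AGG07,GGS09}. A \emph{path instance} has binary scopes
that form a path on the variables. It is acyclic, so it has $ghw=1$.

Fix a finite monoid $M$. An instance of $\CSOP(M)$ consists of a CSP instance,
costs $w:\Var\times U\to M$, weights $c:\Var\times U\to\mathbb{Q}$, and a total
order on $M$, called the ranking. For an assignment $\theta$, let
\[
 w(\theta)=w(X_1,\theta(X_1))\cdots w(X_n,\theta(X_n)),\qquad
 c(\theta)=\sum_{i=1}^n c(X_i,\theta(X_i)).
\]
The task is to find a solution whose cost $w(\theta)$ is least in the ranking
and, subject to this, whose weight $c(\theta)$ is minimum, or to report that no
solution exists. The numbering of the variables is part of the input. For
trivial $M$, this is the $\CSOP$ of~\cite{GGS09}.

The \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH90} says
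that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of
length $L$ can be decided in time $2^{O(L^{1-\varepsilon})}$. Such a formula
converts to a 3CNF with $O(L)$ clauses, so SH excludes a $2^{O(m^{2/3})}$
algorithm for 3SAT with $m$ clauses. We do not use the Exponential Time
Hypothesis, whose refutation was recently announced; see~\cite{BDF26}.

\section{Generalizing Commutativity}\label{sec:benign}

\subsection{Local Groups}

Let $M$ be a finite monoid and let $\omega=|M|!$, so that $x^\omega$ is
idempotent for all $x$. For an idempotent $e$, let
$M_e=\{x\mid e\in MxM\}$ be the set of factors of $e$, and let $G_e$ be the
group of units of the monoid $eMe$. Powers and inverses of elements of $G_e$
are taken in $G_e$; in particular, $g^0=e$. Factors of elements of $M_e$ are in
$M_e$. Moreover,
\[
 G_e=eMe\cap M_e .
\]
Indeed, if $x\in eMe$ and $e=uxv$, then $e=(eue)x(eve)$, and every factor of
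the identity of a finite monoid is a unit. Our first condition describes the
well-known class $\mathbf{DS}$~\cite{Alm94}:
\begin{description}
\item[(B1)] $exe\in G_e$ for every idempotent $e$ and every $x\in M_e$.
\end{description}

\begin{lemma}\label{lem:sub}
Under {\rm (B1)}, each $M_e$ is a submonoid.
\end{lemma}
\begin{proof}
Let $x,y\in M_e$ and $f=(exe)^{-1}x$. Then $fe=e$ and $ef=f$. Hence $f$ is
idempotent and $M_f=M_e$. By (B1), $fyf\in M_f$, and $xy$ is a factor of
$fyf$.\hfill$\Box$
\end{proof}

Assume (B1). The map $x\mapsto exe$ from $M_e$ to $G_e$ need not be a
homomorphism. Call $(exeye)^{-1}(exye)$, for $x,y\in M_e$, a \emph{defect}, and
let $\Delta_e$ be the normal subgroup of $G_e$ generated by the defects. Write
$\gamma_1(G)=G$ and $\gamma_{k+1}(G)=[\gamma_k(G),G]$ for the lower central
series of a finite group, and $\gamma_\infty(G)$ for its last term. Define
\[
 A_e=\Delta_e\,\gamma_2(G_e),\qquad N_e=\Delta_e\,\gamma_\infty(G_e).
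\]
Then $N_e\subseteq A_e$ are normal in $G_e$. The maps $\alpha_e(x)=exeA_e$ and
$\nu_e(x)=exeN_e$ are homomorphisms from $M_e$ to the abelian group $G_e/A_e$
and to the nilpotent group $G_e/N_e$, respectively.

\begin{lemma}\label{lem:delta}
Assume {\rm (B1)}. If $e,f$ are idempotents, $f,u,v\in M_e$, and $h\in A_f$,
then $(eufve)^{-1}(euhve)\in A_e$.
\end{lemma}
\begin{proof}
We have $M_f\subseteq M_e$, and $\alpha_e(f)=1$ because $f$ is idempotent. So
$\alpha_e$ sends the defects and commutators of $G_f$ to $1$. Hence
$\alpha_e(uhv)=\alpha_e(ufv)$.\hfill$\Box$
\end{proof}

\subsection{Benign Monoids}

For a prime $p$, a \emph{$p$-element} of a group is one whose order is a power
of $p$.

\begin{definition}\label{def:benign}\em
A finite monoid is \emph{benign} if it satisfies (B1) and, for all idempotents
$e,f$ and all primes $p\ne q$:
\begin{description}
\item[(B2)] $A_e$ is nilpotent;
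\item[(B3)] if $f,u,v\in M_e$ and $h\in A_f$ is a $q$-element, then
$(eufve)^{-1}(euhve)$ is a $q$-element;
\item[(B4)] if $s\in eMf$, $g\in N_e$ is a $p$-element, and $h\in N_f$ is a
$q$-element, then $gs=s$ or $sh=s$.\hfill$\Box$
\end{description}
\end{definition}

All four conditions can be checked on the multiplication table. Taking $s=f=e$
in (B4) shows that \emph{each $N_e$ has prime power order}. Finite commutative
monoids are benign, since they satisfy (B1) and all their $A_e$ are trivial.

\begin{example}\label{ex:groups}
In a group $G$, (B1) and (B3) always hold and defects are trivial. So $G$ is
benign iff $\gamma_2(G)$ is nilpotent and $\gamma_\infty(G)$ has prime power
order. Let $D$ be the dihedral group of order $8$. Nilpotent groups, $S_3$,
$\mathrm{Alt}_4$, and $S_3\times D$ are benign, while
$S_3\times\mathrm{Alt}_4$ violates (B4). The wreath product
$S_3\wr\Z_2=\Z_3^2\rtimes D$ violates (B2), although its Boolean programs lie
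on the tractable side of the conditional classification
in~\cite{IKKW22}.\hfill$\lhd$
\end{example}

\begin{example}
Let $M=D\cup(D\times\Z_3\times D)$. Extend the product of $D$ by
$g(a,i,b)=(ga,i,b)$, $(a,i,b)g=(a,i,bg)$, and
$(a,i,b)(a',j,b')=(a,i+j+[ba'=1],b')$. All subgroups of $M$ are nilpotent, and
(B1), (B2), and (B4) hold. However, for $e=(1,-1,1)$ and the central involution
$h$ of $D$, the element $ehe$ has order $3$. So (B3) fails, with
$f=u=v=1$.\hfill$\lhd$
\end{example}

\section{Optimization over Benign Monoids}\label{sec:easy}

We shall reduce the requirement ``$w(\theta)=\kappa$'' to two conditions. One
says that a low-rank function over a finite field is nonzero, and the other
prescribes a product in a nilpotent group. We first show how to handle both at
once.

\subsection{Listing Solutions with No Cube below Them}

Let $\I$ be acyclic and let $K$ be a fixed finite field. A \emph{presentation}
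of size $\rho\ge1$ of a function $R:U^{\Var}\to K$ is a family of tables
$R_{X,j}:U\to K$ such that
\[
 R(\theta)=\sum_{j=1}^{\rho}\ \prod_{X\in\Var}R_{X,j}(\theta(X)).
\]
Sizes add under sums of functions and multiply under products. They do not grow
when some variables are replaced by constants.

For assignments to the same set of variables, write $b<a$ if $b$ has smaller
total weight, or has equal weight and is lexicographically smaller. This total
order is preserved when both assignments are extended in the same way.

Let $\theta$ be a solution with $R(\theta)\neq0$. Suppose that
$\theta_1,\dots,\theta_t<\theta$ differ from $\theta$ on pairwise disjoint sets
of variables. For $z\in\{0,1\}^t$, let $\theta^z$ be obtained from $\theta$ by
making the changes of all $\theta_j$ with $z_j=1$. We call this a
\emph{$t$-cube below $\theta$} if every $\theta^z$ is a solution with
$R(\theta^z)\ne0$. Making the changes one at a time shows that
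$\theta^z<\theta$ for $z\ne0$.

\begin{lemma}\label{lem:list}
Fix $t$. Given $\I$, a join tree, the weights, and a presentation of $R$, one
can compute in polynomial time a list of solutions that includes every solution
$\theta$ with $R(\theta)\ne0$ and with no $t$-cube below it.
\end{lemma}

The bases used in the proof are those of rank-based dynamic
programming~\cite{BCKN15}. The new step is to recurse on the partial solutions
that this method would discard.

\begin{figure}[t]
\centering\fbox{\parbox{0.92\textwidth}{\small
\textbf{Procedure} $\mathit{List}(t,\I,R)$;\\
\textbf{begin}\\
\hspace*{4mm}\textbf{if} $t=0$ \textbf{then return};\\
\hspace*{4mm}compute bottom-up the candidates and the basic partial solutions;\\
\hspace*{4mm}\textbf{output} the basic partial solutions at the root;\\
\hspace*{4mm}\textbf{for each} vertex $v$ and each candidate $a$ at $v$
\textbf{do}\\
\hspace*{9mm}$\I_a:=\I$ without the tuples that disagree with $a$;\\
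\hspace*{9mm}\textbf{for each} basic $b$ at $v$ with $b\approx a$ and $b<a$
\textbf{do}\\
\hspace*{14mm}$\mathit{List}\bigl(t-1,\ \I_a,\
\theta\mapsto R(\theta)\,R(\theta[b])\bigr)$;\\
\textbf{end}.}}
\caption{The listing procedure of Lemma~\ref{lem:list}.}\label{fig:list}
\end{figure}

\begin{proof}
Root the join tree at a new, trivially satisfied constraint with empty scope.
By duplicating constraints, assume that each vertex has at most two children.
Let $B_v$ be the set of variables that $v$ shares with its parent (empty at the
root), and let $W_v$ consist of the other variables in the subtree of $v$.
Variables of $W_v$ occur only in that subtree.

A \emph{partial solution} at $v$ is an assignment to $B_v\cup W_v$ that
satisfies the constraints of the subtree. Write $a\approx b$ if two of them
agree on $B_v$. Write $\theta[b]$ for $\theta$ overwritten by $b$. If a
solution $\theta$ extends $a$ and $b\approx a$, then $\theta[b]$ is a solution.
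The same holds for partial solutions at ancestors of $v$. Put
\[
 \vect(a)=\Bigl(\prod_{X\in W_v}R_{X,j}(a(X))\Bigr)_{j\le\rho}\in K^\rho .
\]
Call $a$ \emph{basic} if $\vect(a)$ is not spanned by the vectors $\vect(b)$
with $b\approx a$ and $b<a$. By induction along $<$, this span is unchanged if
only basic $b$ are used. Each $\approx$-class has at most $\rho$ basic members.

Call $a$ a \emph{candidate} if its restrictions to the subtrees of the children
of $v$ are basic. There are at most $r_{max}\rho^2$ candidates at $v$. Every
basic $a$ is a candidate. Indeed, suppose that its restriction $a'$ to a child
satisfies $\vect(a')=\sum_b\lambda_b\vect(b)$, with $b\approx a'$ and $b<a'$.
Then $\vect(a)=\sum_b\lambda_b\vect(a[b])$, with $a[b]\approx a$ and $a[b]<a$.
Hence the basic partial solutions can be found bottom-up, by Gaussian
elimination on the candidates in increasing order.

Now run the procedure in Figure~\ref{fig:list}. It outputs only solutions of
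$\I$. Its recursion depth is $t$, and its presentations have size at most
$\rho^{2^t}$. Each call makes polynomially many further calls, so the total
time is polynomial.

We show by induction on $t$ that a solution $\theta$ with $R(\theta)\neq0$ is
output or has a $t$-cube below it. This is trivial for $t=0$. Let $t\ge1$. If
$\theta$ is basic at the root, it is output. Otherwise, take a lowest vertex
$v$ at which the restriction $a$ of $\theta$ is not basic. Then $a$ is a
candidate, and $\vect(a)=\sum_b\lambda_b\vect(b)$ over basic $b\approx a$ with
$b<a$. It follows that $R(\theta)=\sum_b\lambda_bR(\theta[b])$, so
$R(\theta[b])\ne0$ for one such $b$.

Apply the induction hypothesis to the call made for $a$ and $b$. Either it
outputs $\theta$, or there is a $(t-1)$-cube below $\theta$ whose members
$\theta^z$ all extend $a$ and satisfy $R(\theta^z)R(\theta^z[b])\ne0$. This
cube changes no variable of $B_v\cup W_v$. So adding $\theta_t=\theta[b]$ gives
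a $t$-cube for $\I$ and $R$.\hfill$\Box$
\end{proof}

Cubes matter because programs over a nilpotent group cannot compute large
conjunctions. This is due to Barrington, Straubing, and
Th\'erien~\cite{BST90}; we include a short proof.

\begin{lemma}[\cite{BST90}]\label{lem:nil}
For every finite nilpotent group $G$, the following holds for all sufficiently
large $t$. If $F:\{0,1\}^t\to G$ is a product of any number of functions, each
depending on at most one coordinate, then $F(z)=F(0)$ for some $z\ne0$.
\end{lemma}
\begin{proof}
Let $d=|G|$. The group is a direct product of $p$-groups, each of which embeds
in the upper unitriangular $d\times d$ matrices over $\F_p$. Work in the
product of these matrix rings, a finite ring annihilated by $d$. Each factor of
$F$ has the form $1+Y+z_jY'$ with $Y,Y'$ strictly upper triangular. A product
of $d$ strictly upper triangular elements vanishes, so
$F(z)=\sum_{|S|<d}b_S\prod_{j\in S}z_j$. By Ramsey's theorem, for large $t$
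there is a set $J$ of $\ell=d\cdot d!$ coordinates such that $b_S=b_{|S|}$
depends only on $|S|$ for $S\subseteq J$. Its characteristic vector $z$
satisfies $F(z)-F(0)=\sum_{0<i<d}\binom{\ell}{i}b_i=0$, since $d$ divides
$\binom{\ell}{i}=\frac{\ell}{i}\binom{\ell-1}{i-1}$.\hfill$\Box$
\end{proof}

\subsection{Decomposing Products in a Benign Monoid}

In this subsection $M$ is benign. We express a long product through boundedly
many elements of local groups, then reduce the number of relevant primes to
one, and finally pass to triangular matrices.

For a word $x=x_1\dots x_n$ over $M$ and an interval $I$, let $x_I$ be the
product of the letters in $I$. A \emph{scheme} on $I$ consists of sets
$L_i\subseteq M$ for $i\in I$, constants $s_0,\dots,s_\eta\in M$, idempotents
$e_1,\dots,e_\eta$, and intervals $I_1,\dots,I_\eta\subseteq I$, such that
$L_i\subseteq M_{e_j}$ whenever $i\in I_j$. The intervals may overlap or
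coincide. The scheme \emph{contains} the words $y$ with $y_i\in L_i$ for all
$i$. It is \emph{valid} if all these words satisfy
\begin{equation}\label{eq:scheme}
 y_I=s_0\,g_1\,s_1\cdots g_\eta\,s_\eta,\qquad\mbox{where }g_j=e_j\,y_{I_j}\,e_j\in G_{e_j}.
\end{equation}
Its \emph{size} is $\eta$ plus the number of maximal runs of equal sets $L_i$.
The next lemma is in the spirit of the factorization results for $\mathbf{DS}$
in~\cite{Alm94}.

\begin{lemma}\label{lem:scheme}
There is a constant $\ell_M$ such that every word over $M$ is contained in a
valid scheme of size at most $\ell_M$.
\end{lemma}
\begin{proof}
Let $B$ be the set of letters of the word. We use induction on $|B|$, and we
ensure that all $L_i\subseteq B$. The empty word is trivial. Note that valid
schemes can be concatenated, and that they stay valid when the $L_i$ shrink.

Cut the word into \emph{blocks}, each a shortest prefix of the remainder that
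contains all letters of $B$, and a tail that misses some letter. The tail has a
valid scheme of bounded size by induction. So does each block: apply induction
to all but its last letter, and treat that letter as a constant, with a
singleton $L_i$. In each block, shrink $|B|$ of the sets $L_i$ to singletons,
so that all words in its scheme contain every letter of $B$. If there are fewer
than $2|M|$ blocks, concatenate these schemes.

Otherwise, let $P$ be the interval of the first $|M|$ blocks, and $Q$ that of
the last $|M|$ blocks and the tail. Use the concatenated schemes on $P$ and
$Q$, and let $L_i=B$ between them. Let $S$ be the submonoid generated by $B$,
and let $e$ be the $\omega$-th power of a product of all letters of $B$. By
Lemma~\ref{lem:sub}, $S\subseteq M_e$.

Take any $y$ with $y_i\in L_i$ for all $i$. Two of the $|M|+1$ prefix products
at the block boundaries of $P$ coincide. So one of them, $r$, satisfies $r=rz$,
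where $z\in S$ has every letter of $B$ as a factor. For $f=z^\omega$ we get
$S\subseteq M_f$, and hence $f=(fef)^\omega\in SeS$ by (B1). Since $r=rf$, we
can write $y_P=aeb$ with $a,b\in S$. As $ebeae\in G_e$,
\[
 (y_Pe)^\omega y_P=a\,(ebeae)^\omega\,b=y_P .
\]
The same argument gives $y_Q\in SeS$ and $y_Q(ey_Q)^\omega=y_Q$. Therefore
\[
 y_I=(y_Pe)^\omega\,(e\,y_I\,e)\,(ey_Q)^\omega .
\]
Substituting the expressions for $y_P$ and $y_Q$ yields an expression of the
form~\eqref{eq:scheme} and of bounded length.\hfill$\Box$
\end{proof}

Call a set $\Lambda\subseteq\{1,\dots,\eta\}$ \emph{pure} if there is a prime
$p$ such that $N_{e_j}$ is a nontrivial $p$-group for all $j\in\Lambda$. The
empty set is pure.

\begin{lemma}\label{lem:prime}
Given $s_0,\dots,s_\eta\in M$ and $g_j^*\in G_{e_j}$, there is a pure $\Lambda$
such that $s_0g_1s_1\cdots g_\eta s_\eta=s_0g^*_1s_1\cdots g^*_\eta s_\eta$
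whenever $g_j\in g_j^*N_{e_j}$ for all $j$ and $g_j=g_j^*$ for all
$j\in\Lambda$.
\end{lemma}
\begin{proof}
If $\{1,\dots,\eta\}$ is pure, take this set. Otherwise, we find an index $j$
such that replacing $g_j$ by $g_j^*$ never changes the product, as long as all
arguments stay in their cosets. We then absorb $g_j^*$ into the constants and
use induction on $\eta$.

If some $N_{e_j}$ is trivial, that index works. If not, there are adjacent
indices such that $N_{e_j}$ is a $p$-group and $N_{e_{j+1}}$ is a $q$-group,
with $p\ne q$. Put $s=g_j^*s_jg_{j+1}^*$. By (B4), $N_{e_j}s=\{s\}$ or
$sN_{e_{j+1}}=\{s\}$. By symmetry, assume the former. By normality,
$g_j=gg_j^*$ and $g_{j+1}=g_{j+1}^*h$ with $g\in N_{e_j}$ and
$h\in N_{e_{j+1}}$. Then $g_js_jg_{j+1}=gsh=sh=g_j^*s_jg_{j+1}$.\hfill$\Box$
\end{proof}

The last ingredient adapts the theory of triangularizable semigroups of
Almeida, Margolis, Steinberg, and Volkov~\cite{AMSV09}. We use Burnside's
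theorem: a monoid of matrices acting irreducibly on a finite-dimensional space
$V$ over an algebraically closed field spans $\End(V)$.

\begin{lemma}\label{lem:tri}
If $N_e$ is a $p$-group, there is a homomorphism $\tau_e$ from $M_e$ to upper
triangular matrices over a finite field of characteristic $p$ such that
$\tau_e(x)=\tau_e(y)$ and $\nu_e(x)=\nu_e(y)$ together imply $exe=eye$.
\end{lemma}
\begin{proof}
By (B2), the elements of $A_e$ of order prime to $p$ form a characteristic
subgroup $H$ of $A_e$. Thus $H$ is normal in $G_e$, and $H\cap N_e=\{e\}$.
Define a congruence on $M_e$ by letting $x\sim y$ if $euxveH=euyveH$ for all
$u,v\in M_e$. Let $\tau_e$ be the regular representation of $M_e/{\sim}$ over
the algebraic closure of $\F_p$. If $\tau_e(x)=\tau_e(y)$ and
$\nu_e(x)=\nu_e(y)$, then $exe$ and $eye$ agree modulo both $H$ and $N_e$, so
they are equal.

It remains to show that each composition factor $\sigma:M_e\to\End(V)$ of
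$\tau_e$ has dimension one. Then $\tau_e$ is triangular in a suitable basis,
and its finitely many entries generate a finite field.

Choose an idempotent $f\in M_e$ with $\sigma(f)\ne0$ and with $MfM$ minimal.
The set $Z=fM_ef\setminus G_f$ is an ideal of $fM_ef$, possibly empty. If
$z\in Z$, then $z^\omega\notin M_f$, so $Mz^\omega M\subsetneq MfM$ and
$\sigma(z)$ is nilpotent. By Burnside's theorem, $\sigma(fM_ef)$ spans the
simple algebra $\End(\sigma(f)V)$. The span of $\sigma(Z)$ is an ideal of this
algebra whose elements have trace zero. It is therefore proper, and so it is
zero. Hence $G_f$ acts irreducibly on $\sigma(f)V$.

If $h\in A_f$ is a $q$-element with $q\ne p$, then $h\sim f$ by
Lemma~\ref{lem:delta} and (B3). So $\sigma(A_f)$ is a $p$-group, and it fixes a
nonzero vector of $\sigma(f)V$. Its fixed space is $G_f$-invariant, because
$A_f$ is normal. Thus $\sigma(h)=\sigma(f)$ for all $h\in A_f$.

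Now take $u,x,y,v\in M_e$. If all four lie in $M_f$, then $fuxyvf$ and $fuyxvf$
agree modulo $A_f$. Otherwise, both products lie in $Z$. In either case,
\[
 \sigma(f)\,\sigma(u)\,\bigl(\sigma(xy)-\sigma(yx)\bigr)\,\sigma(v)\,\sigma(f)=0 .
\]
Since $\sigma(M_e)$ spans $\End(V)$ and $\sigma(f)\ne0$, we get
$\sigma(xy)=\sigma(yx)$. So $\End(V)$ is commutative and $\dim V=1$.\hfill$\Box$
\end{proof}

Fix such a $\tau_e$ for every $e$ with $N_e$ nontrivial, using one common field
for each prime.

\subsection{The Algorithm}

The algorithm does not need to recognize the right scheme. It tries all of
them, and evaluates the solutions that are listed.

\begin{theorem}\label{thm:easy}
Let $M$ be a fixed benign monoid, and fix $k$. Given an instance of $\CSOP(M)$
with $ghw\le k$, one can compute in polynomial time, for each $\kappa\in M$, a
minimum-weight solution of cost $\kappa$, or find that none exists. In
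particular, $\CSOP(M)$ is solvable in polynomial time on such instances.
\end{theorem}
\begin{proof}
We may assume that $\I$ is acyclic. Choose $t$ so that Lemma~\ref{lem:nil}
holds for every direct product of at most $\ell_M$ groups of the form
$G_e/N_e$. Let $x(\theta)$ be the word with letters $w(X_i,\theta(X_i))$.

Enumerate all schemes on $[1,n]$ of size at most $\ell_M$, all pure sets
$\Lambda$, and all choices of matrices $\tau_j^*\in\tau_{e_j}(M_{e_j})$ for
$j\in\Lambda$. There are $n^{O(1)}$ combinations. For each of them, obtain
$\I'$ from $\I$ by deleting the tuples that give some $X_i$ a cost outside
$L_i$. On the solutions of $\I'$, define
\[
 R(\theta)=\prod_{j\in\Lambda}\ \prod_{a,b}
 \Bigl(1-\bigl(\tau_{e_j}(x(\theta)_{I_j})-\tau_j^*\bigr)_{ab}^{\,|K|-1}\Bigr).
\]
Here $K$ is the common field ($\F_2$ if $\Lambda$ is empty), and $(a,b)$ ranges
over the matrix positions. Thus $R(\theta)\ne0$ iff
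$\tau_{e_j}(x(\theta)_{I_j})=\tau_j^*$ for all $j\in\Lambda$.

An entry of a product of at most $n$ upper triangular matrices of fixed
dimension is a sum over nondecreasing sequences of indices. There are
$n^{O(1)}$ such sequences, and each summand is a product of functions of single
variables. So a presentation of $R$ can be built in polynomial time; its tables
may be filled arbitrarily on deleted values. Apply Lemma~\ref{lem:list} to
$\I'$ and $R$. For each $\kappa$, return the lightest solution of cost $\kappa$
found in any of the lists.

For correctness, let $\theta$ be the $<$-least solution of cost $\kappa$. Take
a valid scheme containing $x(\theta)$ from Lemma~\ref{lem:scheme}. Let
$g_j^*=e_jx(\theta)_{I_j}e_j$, take $\Lambda$ from Lemma~\ref{lem:prime}, and
let $\tau_j^*=\tau_{e_j}(x(\theta)_{I_j})$. For this combination, $\theta$
solves $\I'$ and $R(\theta)\ne0$. Suppose that there is a $t$-cube below
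$\theta$. Since the $\nu_{e_j}$ are homomorphisms, the map
\[
 F(z)=\bigl(\nu_{e_j}(x(\theta^z)_{I_j})\bigr)_{j\le\eta}
\]
is a product of $n$ functions, one for each variable, and each of them depends
on at most one coordinate of $z$. So $F(z)=F(0)$ for some $z\ne0$. The elements
$g_j=e_jx(\theta^z)_{I_j}e_j$ then lie in $g_j^*N_{e_j}$. As
$R(\theta^z)\ne0$, Lemma~\ref{lem:tri} gives $g_j=g_j^*$ for $j\in\Lambda$. By
Lemma~\ref{lem:prime} and validity, $w(\theta^z)=\kappa$. This contradicts the
choice of $\theta$, because $\theta^z<\theta$. Hence $\theta$ is
listed.\hfill$\Box$
\end{proof}

\section{Lower Bounds for the Other Finite Monoids}\label{sec:hard}

\subsection{Programs as Path Instances}

A \emph{selector} $Y_j$ ranges over an explicitly listed nonempty set
$\Omega_j$. An \emph{instruction} is an $M$-valued function of one selector,
possibly a constant. A \emph{program} is a sequence of instructions, and its
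value is their product.

Every program translates in polynomial time into a path instance. Create one
variable per instruction, numbered in program order, and use the instruction as
its cost function. Arrange the variables on a path so that those reading the
same selector are consecutive. Join two neighbors by the equality relation on
$\Omega_j$ if both read $Y_j$, and by $\Omega_j\times\Omega_{j'}$ if they read
different selectors. The costs of the solutions are exactly the values of the
program. By ranking a given subset of $M$ first, an algorithm for $\CSOP(M)$
decides whether the program takes a value in that subset.

A \emph{test} is a Boolean function $z$ of one selector. The instruction
$\tuple{z;a,b}$ has value $a$ if $z=1$, and $b$ otherwise. The commutator part
of the next lemma is standard~\cite{BST90}.

\begin{lemma}\label{lem:and}
Assume {\rm (B1)}. Given $g\in\Delta_e\gamma_k(G_e)$ and tests $z_1,\dots,z_k$,
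one can build in time $2^{O(k)}$ a program with value $g$ if all tests are
true, and $e$ otherwise. This applies to $g\in N_e$ for every $k\ge1$, and to
$g\in A_e$ for $k=2$.
\end{lemma}
\begin{proof}
The element $g$ is a product of at most $|M|$ conjugates of defects and
left-normed commutators $[g_1,\dots,g_k]$. Programs can be concatenated and
conjugated by constants, so two cases suffice. For a defect, use
\[
 (exeye)^{-1}\,x\,\tuple{z_1;1,e}\cdots\tuple{z_k;1,e}\,y\,e .
\]
For a commutator, expand $[g_1^{z_1},\dots,g_k^{z_k}]$ into $O(2^k)$
instructions $\tuple{z_i;g_i^{\pm1},e}$.\hfill$\Box$
\end{proof}

\subsection{Encoding Satisfiability}

Failures of (B2) and (B3) have a common consequence: an element of $q$-power
order can control a quantity modulo a different prime.

\begin{lemma}\label{lem:psi}
Suppose that {\rm (B1)} and {\rm (B4)} hold but $M$ is not benign. Then there
are primes $p\ne q$, idempotents $e,f$, a $q$-element $h\in A_f$, a subgroup
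$L\le G_e$, a homomorphism $\chi:L\to\Z_p$, and a map $\psi:\Z\to L$ such that
$\psi(t)$ is a fixed product of constants and factors $h^{\pm t}$, and
$\chi\circ\psi$ is not constant.
\end{lemma}
\begin{proof}
Suppose first that some $A_e$ is not nilpotent. By (B4), $N_e$ is a $p$-group
for some $p$. Since $A_e/N_e$ is nilpotent, $A_e$ has a normal Sylow
$p$-subgroup $P$ with nilpotent quotient. If a Sylow $q$-subgroup $Q$, with
$q\ne p$, centralizes $P$, then it is characteristic in the normal subgroup
$P\times Q$, and so it is normal. Not all Sylow subgroups are normal. Hence,
for some $q\neq p$, a $q$-element $h\in A_e$ fails to commute with some
$x\in P$. Put $f=e$ and $\psi(t)=x^{-1}h^{-t}xh^t\in P$.

Otherwise, (B2) holds and (B3) fails, for some $e,f,u,v,q,h$. Put
$\psi(t)=(eufve)^{-1}(euh^tve)$. By Lemma~\ref{lem:delta}, its values lie in
the nilpotent group $A_e$. The order of $\psi(1)$ is divisible by a prime
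$p\ne q$.

In both cases, $\psi(0)=e$, and the values of $\psi$ generate a nilpotent group
$L$ of order divisible by $p$. Such a group has a surjective homomorphism
$\chi$ onto $\Z_p$, which cannot vanish on all generators.\hfill$\Box$
\end{proof}

In the proof below, Case~1 is essentially known~\cite{BMMTT00,Tes03}. Case~2
uses the polynomials of Barrington, Beigel, and Rudich~\cite{BBR94}, as is done
for groups in~\cite{IKKW22}. Case~3 combines the usual exponential-size
representation of conjunction with two moduli (cf.~\cite{BST90}) with the large
domains available in CSPs.

\begin{theorem}\label{thm:hard}
Let $M$ be a finite monoid that is not benign. If $\CSOP(M)$ is solvable in
polynomial time on path instances with zero weights, then 3SAT with $m$ clauses
is decidable in time $2^{O(m^{2/3})}$. If {\rm (B1)} fails, the problem is
$\NP$-hard on these instances.
\end{theorem}
\begin{proof}
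Let $\Phi$ be a 3CNF with $m\ge2$ clauses.

\smallskip\noindent\emph{Case 1: (B1) fails.} Let $e=uxv$ with
$exe\notin M_e$. For tests $z,z'$, put
\[
 E(z,z')=e\,\tuple{z;u,1}\,\tuple{z';x,1}\,\tuple{z;v,1}\,e .
\]
Then $E(0,0)=E(1,1)=e$ and $E(0,1)=exe$. So $E(z,z')E(z',z)$ equals $e$ if
$z=z'$, and lies outside $M_e$ otherwise. Take one selector per clause, ranging
over its satisfying assignments. Start with the constant $e$, and append this
equality gadget for every two occurrences of a variable of $\Phi$. The program
has polynomial size, and it can take the value $e$ iff $\Phi$ is satisfiable.

\smallskip\noindent\emph{Case 2: (B1) holds and (B4) fails,} with $gs\ne s$ and
$sh\ne s$. Replacing $g$ and $h$ by powers, assume that the orbits of $s$ under
them have sizes $p$ and $q$. The pairs $(i,j)$ with $g^ish^j=s$ form a subgroup
of $\Z_p\times\Z_q$ that contains neither $(1,0)$ nor $(0,1)$. As $p\neq q$,
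this subgroup is trivial.

Use the variables of $\Phi$ as selectors, and let $V$ be the number of violated
clauses. Let $p^a$ and $q^b$ be the least powers of $p$ and $q$ exceeding
$\sqrt m$. Put
\[
 P=\sum_{i=1}^{p^a-1}(-1)^i\binom Vi,\qquad
 Q=\sum_{i=1}^{q^b-1}(-1)^i\binom Vi .
\]
For $V=0$ we have $P=0$, and for $V\ge1$ we have
$P=(-1)^{p^a-1}\binom{V-1}{p^a-1}-1$. By Lucas' theorem, $p\mid P$ iff
$p^a\mid V$. Likewise, $q\mid Q$ iff $q^b\mid V$. Since $p^aq^b>m$, it follows
that $g^Psh^Q=s$ iff $V=0$.

The number $\binom Vi$ is the sum, over all sets of $i$ clauses, of the
indicator that all of them are violated. Each indicator is a conjunction of at
most $3i$ tests. So Lemma~\ref{lem:and} gives a program for $g^Psh^Q$ in time
$2^{O(\sqrt m\log m)}$.

\smallskip\noindent\emph{Case 3: (B1) and (B4) hold.} Apply
Lemma~\ref{lem:psi} and let $\varphi=\chi\circ\psi$. The least period of
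$\varphi$ divides the order of $h$, so it is $q^b$ with $b\ge1$. As $q^{b-1}$
is not a period, there is a $t_0$ such that
$i\mapsto\varphi(t_0+iq^{b-1})$ is a non-constant function on $\Z_q$. Let
$\mu=q^{-1}\sum_{i\in\Z_q}\varphi(t_0+iq^{b-1})\in\Z_p$ be its mean. Shifting
$t_0$ by a multiple of $q^{b-1}$, assume that $\varphi(t_0)\ne\mu$.

Split the clauses into $O(m^{1/3})$ groups of $O(m^{2/3})$ clauses. Let
$\Omega_j$ list the satisfying assignments to the variables of group $j$; if
some list is empty, $\Phi$ is unsatisfiable. Let $\beta_1,\dots,\beta_k$, with
$k=O(m^{2/3})$, indicate for each pair of selectors whether they disagree on a
shared variable. Then $\Phi$ is satisfiable iff all $\beta_i$ can be zero at
once. Consider, with the factors in any fixed order,
\[
 \Pi=\prod_{\lambda\in\{0,\dots,q-1\}^k}
 \psi\Bigl(t_0+q^{b-1}\sum_{i=1}^k\lambda_i\beta_i\Bigr)\ \in L .
\]
If all $\beta_i$ are zero, then $\chi(\Pi)=q^k\varphi(t_0)$. Otherwise, the
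inner sum is equidistributed modulo $q$, and $\chi(\Pi)=q^k\mu$. These two
values differ in $\Z_p$.

If $\beta_i$ compares $Y_j$ and $Y_{j'}$, then
$\beta_i=\sum_{y\in\Omega_j}[Y_j=y]\,\beta_i(y,Y_{j'})$ is a sum of products of
two tests. Since $h\in A_f$, Lemma~\ref{lem:and} gives a program of length
$O(|\Omega_j|)$ for $h^{d\beta_i}$, for any integer $d$. Substituting these
programs into $\psi$ yields a program for $\Pi$ of length
$O(q^kk\max_j|\Omega_j|)$. It can be built, with all its tables, in time
$2^{O(m^{2/3})}$.\hfill$\Box$
\end{proof}

\begin{corollary}\label{cor:main}
Assume SH, and fix a finite monoid $M$ and $k\ge1$. Then $\CSOP(M)$, with the
ranking given in the input, is solvable in polynomial time on instances with
$ghw\le k$ if and only if $M$ is benign.
\end{corollary}

\section{Totally Ordered Monoids}\label{sec:ordered}

We now return to the ordered costs of~\cite{GGS09}. A total order on a monoid
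is \emph{monotone} if $x\le y$ implies $uxv\le uyv$, and \emph{strictly
monotone} if $x<y$ implies $uxv<uyv$. Solutions are ranked by this fixed order.

A finite monoid with a monotone order need not be commutative. An example is
$\{a<1<b\}$ with $ax=a$ and $bx=b$, where the first cost different from $1$
decides the outcome. Nevertheless, Theorem~\ref{thm:easy} always applies.

\begin{theorem}\label{thm:monotone}
Every finite monoid with a monotone total order is benign. Hence, for each such
monoid, optimal solutions can be computed in polynomial time on instances of
bounded generalized hypertree width.
\end{theorem}
\begin{proof}
If $g\in G_e$ and $e\le g$, then $g\le g^2\le\dots\le g^\omega=e$. The case
$g\le e$ is dual. So all groups $G_e$ are trivial, and only (B1) needs proof.

The product of two idempotents $e\le f$, in either order, is one of them.
Indeed, $e\le ef\le f$. If $ef\le1$, then $ef=e\cdot ef\le e$. If $ef\ge1$,
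then $ef=ef\cdot f\ge f$. The argument for $fe$ is symmetric.

Now let $x\in M_e$, say $e=uxv$. The element $f=xveu$ is idempotent, and
$f\in M_e$ because $e=ufxv$. Thus $ef\in\{e,f\}\subseteq M_e$, and its factor
$ex$ is in $M_e$. Symmetrically, $y\in M_e$ implies $ye\in M_e$. Taking $y=ex$
gives $exe\in M_e$.\hfill$\Box$
\end{proof}

Under strict monotonicity, the effect of a swap is never absorbed. This covers
strings ordered first by length and then alphabetically, as in
Example~\ref{ex:cross}.

\begin{theorem}\label{thm:strict}
Let $M$ be a monoid with a strictly monotone total order, and let $ab\ne ba$.
Then computing a minimum-cost solution is $\NP$-hard on path instances with
costs in $\{1,a,b\}$.
\end{theorem}
\begin{proof}
Say $ab<ba$. The program
$\tuple{z;1,a}\tuple{z';b,1}\tuple{z;a,1}\tuple{z';1,b}$ has value $ba$ if
$z=z'=1$, and $ab$ otherwise. Given a graph with $m$ edges, take one selector
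per vertex, ranging over three colors. Concatenate one such program for each
edge and each color, with $z$ and $z'$ testing whether the endpoints have that
color. Proper colorings have cost $(ab)^{3m}$, and all other colorings cost
strictly more. So an optimal solution is a proper coloring whenever one
exists.\hfill$\Box$
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

For finite cost monoids with arbitrary rankings, bounded hypertree width
guarantees tractability under conditions (B1)--(B4), and under SH these
conditions are also necessary. They always hold when the monoid has a monotone
total order. For strictly monotone orders, commutativity cannot be dropped
unless $\mathrm{P}=\NP$.

The degree of the polynomial in Theorem~\ref{thm:easy} depends on $M$ through
Ramsey's theorem, and no attempt was made to keep it small. Two classification
problems remain open. The first fixes the ranking together with the monoid: a
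monoid that is not benign may still have easy rankings. The second concerns
infinite monoids whose order is monotone but not strictly monotone, which lie
between Theorems~\ref{thm:monotone} and~\ref{thm:strict}.

\end{document}
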